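# The Heat Cost of Computing with Bounded Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized Landauer bound can be met by a device tailored to its input. I ask how much heat is needed when one classical stochastic machine with limited memory must handle all inputs. The machine repeats a fixed step that obeys the fluctuation-theorem form of Landauer's bound. It may take arbitrarily many steps, arbitrarily slowly, but any clock counts as memory.

First I give an explicit language that two-way probabilistic finite automata can decide with bounded error. I prove that every such automaton releases mean heat $e^{\Omega(n)}k_BT$ on some input of length at most $n$. Landauer's bound requires no heat for this task, and $O(\log n)$ bits of memory bring the heat to zero.

Next I consider machines with $s\ge\log n$ bits, whose transition probabilities and heats are computable in space $O(s)$ and obey mild size bounds. If such a machine releases mean heat $Q\,k_BT$, it can be simulated in space $O(s)$ and mean time $2^{O(s)}\max(1,Q)$. So least heat and least running time agree up to a factor $2^{O(s)}$. Together with the recently announced equality $\mathsf L=\mathsf{BPL}$, this shows that a language decidable by such a machine with logarithmic memory needs either no heat or superpolynomial heat.

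---

Landauer argued that erasing a bit releases at least $k_BT\ln2$ of heat [1], and Bennett showed that a computation need not erase anything [2]. Wolpert extended the accounting to arbitrary noisy maps [3]. A device built for the right input distribution pays only the drop in Shannon entropy, while one built for the wrong distribution also pays a mismatch cost. He proposed that these results tie the thermodynamics of reusable computers to theoretical computer science, and that they limit what can be computed on a given supply of free energy.

That program needs the least heat of a *problem*, minimized over all machines with given resources. For deterministic decision procedures with no time limit the answer is zero, since they can be made reversible at a constant factor in memory [4]. Noisy machines are different. Given unlimited time, a probabilistic finite automaton can decide non-regular languages [5], and a probabilistic machine with logarithmic memory can decide directed reachability [6]. Both work by waiting for exponentially rare events. Tossing a coin can absorb as much heat as erasing it releases, so one might hope that the wait is free.

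Earlier bounds do not settle this. They concern the information lost between a Turing machine's input and output [7], automata that read their input once [8, 9], or specified circuits [10]. The recent bound for general periodic processes is at most logarithmic in the numbers of configurations and steps [11]. There are exponential lower bounds on the running time of probabilistic automata [12, 13], but as shown below they do not imply comparable bounds on heat.

In this paper I prove an exponential lower bound on the heat that any finite automaton needs to decide a particular language. To my knowledge it is the first superpolynomial heat bound for a decision problem that holds with no restriction on speed. I then show that once the memory is at least logarithmic, any wait that is thermodynamically cheap can be skipped. This turns questions about heat and memory into questions about time and memory. Proofs are in the Supplementary Material (SM).

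*Problem setup* — I measure heat in units of $k_BT$. A **machine** assigns to each read-only input $w$ a finite directed graph of configurations, with a starting configuration $x_0$. Halting configurations carry outputs and have no outgoing edges. Each edge $e=(x\to y)$ has a probability $P_e>0$ and a real heat $q_e$, the mean heat of a step from $x$ to $y$.

The machine must halt with probability one. I write $Q(w)$ for the expected total heat up to halting. Nothing is charged for holding the answer or resetting the machine.

The only thermodynamic assumption is that for every input and every configuration $y$,

$$\sum_{e\text{ into }y}P_e\,e^{-q_e}\le1. \tag{1}$$

For configurations of equal internal entropy, this follows from the detailed fluctuation theorem [14] and Jensen's inequality: each term is at most a transition probability of the time-reversed step. Unequal internal entropies add a term that telescopes along the run. The quasi-static device of [3] corresponds to equality, with $P_ee^{-q_e}$ the designer's guessed posterior for $x$ given $y$. Heats may be negative, and a reversible deterministic machine may have $q\equiv0$.

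I consider two kinds of machine.

- A **finite automaton** has finitely many control states, including an accepting and a rejecting one. Its head starts on the left end marker and at each step moves left, moves right or stays put. The numbers $P_e$ and $q_e$ depend only on the old state, the scanned symbol, the new state and the move. They may be arbitrary reals.
- An **$s$-bit machine** has $s$-bit strings as configurations, where $s(n)\ge\log n$ is space-constructible and $n=|w|$. I require $P_e\ge2^{-O(s)}$ and $|q_e|\le2^{O(s)}$. The graph, the outputs, and $P_e$ and $q_e$ to any accuracy $2^{-O(s)}$ must be computable from $w$ in space $O(s)$. A probabilistic Turing machine with $O(s)$ work cells, and rational $P_e$ and $e^{-q_e}$ in its instruction table, is an $O(s)$-bit machine.

*What low heat forces* — Fix an input, and let $g(x)$ be the expected number of visits to $x$. Let $N\ge4$ bound the number of configurations and every $1/P_e$. Then

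$$\sum_{e=(x\to y)}P_e\Big(\sqrt{g(x)}-e^{-q_e/2}\sqrt{g(y)}\Big)^2\le\Lambda,\qquad \Lambda\equiv Q+N^2\ge1. \tag{2}$$

This comes from summing the mismatch cost of [3] over the run, much as in [8, 11]. It says that $q_e\approx\ln[g(y)/g(x)]$ on every edge used far more than $\Lambda$ times.

A device built for a single input could use exactly those heats, and it would have $Q\le0$. A general-purpose device must obtain them from one fixed rule. Both theorems below exploit this.

*Finite memory* — Let $\mathcal B$ consist of the words over $\{a,b\}$ that are concatenations of blocks $a^lb^l$ and $a^{2l}b^l$, with equally many blocks of the two kinds. Here $l\ge1$ may vary from block to block.

**Theorem 1.** *Fix $0<\epsilon<1/2$. Some finite automaton obeying Eq. (1) decides $\mathcal B$ with error at most $\epsilon$ and heat $e^{O(n)}$. For every finite automaton obeying Eq. (1) that decides $\mathcal B$ with error at most $\epsilon$, there is a $c>0$ such that for all large $n$,*

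$$\max_{|w|\le n}Q(w)\ge e^{cn}. \tag{3}$$

The input is preserved and the starting configuration is known, so the generalized Landauer cost is at most zero. Moreover $\mathcal B$ can be decided with a few counters. By [4], $O(\log n)$ bits therefore reduce its heat to zero.

Theorem 1 is not a restatement of a time bound. Deciding whether $k=l$ in $a^kb^l$ takes a finite automaton exponential time [12], but it needs only linear heat. To see this, put two sites in each tape cell. Let the energy fall by $\ln K$ across each $a$, rise by $\ln K$ across each $b$, and stay level between cells. Adding resistances in series shows that a Metropolis walk injected at the left end exits on the right with probability

$$\frac{1+O(1/K)}{2+2K^{l-k}}.$$

Its heat is the energy difference plus $O(1)$. For large fixed $K$, a bounded number of such trials tests whether $k=l$.

So an automaton can use the heat bath as a counter. The proof of Eq. (3) shows that on suitable long words this counter sees only affine functions of the run lengths, and these do not determine membership in $\mathcal B$.

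*Logarithmic memory or more* — With enough memory to hold that counter, heat and time can no longer be separated in this way.

**Theorem 2.** *For every $s$-bit machine obeying Eq. (1) there is a Turing machine with fair coins and space $O(s)$ with the following properties. On every input $w$ it reproduces each output probability within a factor $1\pm2^{-s}$, and its expected number of steps is at most*

$$2^{O(s)}\max\{1,Q(w)\}. \tag{4}$$

The simulator is not told $Q$. The original machine may run for a time doubly exponential in $s$, and need not obey detailed balance.

Conversely, the configuration graph of a probabilistic Turing machine has bounded in-degree, so a constant heat per step satisfies Eq. (1). Allowing constant factors in memory and the stated error, the least heat and the least expected running time of a noisy computation therefore agree within a factor $2^{O(s)}$. For logarithmic memory this factor is polynomial in $n$.

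The closest earlier results are small-space algorithms for undirected graphs [15], graphs with a known stationary distribution [16], and Eulerian graphs [17]. Here the graph is arbitrary and no stationary distribution is supplied. The simulator uses Eq. (2) to guess the relative occupations inside each trap, and it verifies the guess. It then collapses the trap by the standard aggregation of Markov chains [18].

*Trading heat for memory* — Let $\mathsf{HEAT}(s,Q)$ be the class of languages decided with bounded error by $O(s)$-bit machines that obey Eq. (1) and release mean heat at most $Q$. The next result, unlike Theorems 1 and 2, uses the equality $\mathsf L=\mathsf{BPL}$ from the preprint [19].

**Corollary.** *Given $\mathsf L=\mathsf{BPL}$, for space-constructible $s\ge\log n$ and $r$,*

$$\mathsf{HEAT}(s,2^{r})\subseteq\mathsf{DSPACE}(s+r)=\mathsf{HEAT}(s+r,0). \tag{5}$$

So heat $Q$ can be replaced by $O(\log Q)$ further bits, up to a constant factor in total memory. With logarithmic memory, polynomial heat decides nothing that zero heat cannot. In particular, directed reachability can be decided with logarithmic memory [6], but with polynomial heat as well if and only if $\mathsf L=\mathsf{NL}$.

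*Implications for limited supplies of free energy* — These results give bounds of the kind sought in [3]. A finite-state device with a subexponential heat budget cannot decide $\mathcal B$, however patient it is. For devices with more memory, any lower bound on time at that memory becomes a lower bound on heat after division by $2^{O(s)}$.

An unconditional analogue of Theorem 1 for logarithmic memory would prove $\mathsf L\ne\mathsf P$, since the acceptance probabilities of such machines can be approximated by linear algebra in polynomial time. I have not treated quantum machines, or machines driven by an unbounded external clock whose state is free.

---

# Supplementary Material

## I. Derivation of Eq. (2) of the main text

For $e=(x\to y)$, define the **flux** $F_e=g(x)P_e$, and put $F_e^*=g(y)P_ee^{-q_e}$. If $F_e>0$ then $F_e^*>0$. The inequality $\ln z\ge2(1-z^{-1/2})$ gives

$$\big(\sqrt{F_e}-\sqrt{F^*_e}\big)^2\le F_e\ln(F_e/F_e^*)-F_e+F_e^*,$$

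which also holds when $F_e=0$.

Now sum over edges. By Eq. (1), $\sum_eF^*_e\le\sum_yg(y)=1+\sum_eF_e$. The terms $\ln g(x)-\ln g(y)$ telescope along each run, so

$$\sum_eF_e\ln\frac{F_e}{F_e^*}=Q+\ln g(x_0)-\sum_{y\text{ halting}}g(y)\ln g(y).$$

The last term is the entropy of the halting configuration, which is at most $\ln N$. From any reachable configuration the machine halts within $N$ steps with probability at least $N^{-N}$, so $g\le N^{N+1}$. The left side of Eq. (2) is therefore at most

$$Q+1+(N+2)\ln N\le Q+N^2-1.$$

This proves Eq. (2), including $\Lambda\ge1$. ∎

Both remaining proofs modify configuration graphs, and it is convenient not to normalize the result. A **network** is a finite directed graph with positive rates and a starting vertex, run as a continuous-time Markov chain. A **sink** is a vertex with no outgoing edges.

Suppose a sink can be reached from every reachable vertex. Let $g$ be the expected occupation time at non-sinks and the absorption probability at sinks. The flux on an edge is its rate times $g$ at its tail. On the reachable vertices, $g$ is uniquely determined by the **balance equations**: outgoing minus incoming flux is $1$ at the start and $0$ at every other non-sink.

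With rates $P_e$ this is the $g$ used above, and deleting self-loops does not change it. The following fact is standard (compare [13, 21]).

**Lemma 1.** *If the rates out of at most $k$ vertices are multiplied by factors in $e^{\pm\delta}$, every value of $g$ changes by a factor in $e^{\pm2k\delta}$.*

*Proof.* By the all-minors matrix-tree theorem [20], each value of $g$ is a ratio of two sums of weights of directed forests. The weight of a forest is the product of its rates, and it uses at most one edge out of each vertex. ∎

For absorption probabilities, Lemma 1 also applies when some vertices cannot reach a sink: declare those vertices to be sinks.

Below, a **walk** may traverse edges in either direction. Its heat counts $q_e$ for a forward traversal and $-q_e$ for a backward one. "Connected" always refers to such walks.

## II. Derivation of Eq. (3) of the main text

### A. An automaton for $\mathcal B$

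The construction uses Freivalds' device of a contest between rare events [5]. First check that the input lies in $(a^+b^+)^*$.

On a block $a^kb^l$, put $X=2^{-k}$ and $Y=2^{-l}$. By scanning the block and tossing coins, an automaton can generate events of probability $X$, $Y$, $1-Y$ and $1-2Y$. It can also generate fixed products and mixtures of these. So it can generate events whose probabilities are one eighth of

$$f_1=(X^2+Y^2)(X^2+Y^4)+4X^2Y^3,\qquad f_1'=2XY^2(X^2+Y^2)+2XY(X^2+Y^4),$$

$$f_2=\big(X+Y(1-2Y)\big)^2,\qquad f_2'=2Y^2(1-Y)^2.$$

In contest $i$, toss a fair coin to choose $f_i$ or $f_i'$, and try to generate the chosen event on every block. Repeat until a trial succeeds. The odds that the successful trial used $f_i$ are $\prod_{\text{blocks}}f_i/f_i'$, and the expected duration is $e^{O(n)}$.

Put $C_1=X/Y+Y/X$ and $C_2=X/Y^2+Y^2/X$. Then

$$\frac{f_1}{f_1'}=1+\frac{(C_1-2)(C_2-2)}{2(C_1+C_2)}.$$

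This equals $1$ if $k\in\{l,2l\}$. Otherwise $C_1,C_2\ge5/2$ and the ratio is at least $41/40$. Also, $f_2/f_2'$ equals $2$ when $k=l$ and $1/2$ when $k=2l$.

Thus both contests are fair if $w\in\mathcal B$. If $w\notin\mathcal B$, at least one has a bias bounded away from zero. A bounded number of repetitions decides $\mathcal B$ with error $\epsilon$. Giving every move the heat $\ln D$, where $D$ bounds the in-degree, satisfies Eq. (1).

### B. The hard inputs

Now fix any automaton as in Theorem 1. Constants below may depend on it.

I may assume that it halts only on the right end marker. Otherwise, let it enter a new state that carries its answer there, with heat $\ln2$ for each added move. This preserves Eq. (1) and adds only $O(n)$ heat.

For a nonempty word $z$ over $\{a,b\}$, let $\Gamma(z)$ be the graph of all moves made while scanning a cell of $z$. Its vertices are the configurations on $z$ and on the two adjoining cells. Its **left ports** are the configurations on the first cell of $z$ and on the cell before it. Its **right ports** are defined symmetrically. The **pattern** of $z$ records which ports are connected in $\Gamma(z)$.

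The graph $\Gamma(zz')$ is obtained by identifying the right ports of $z$ with the left ports of $z'$. So patterns form a finite semigroup. Choose $p\ge2$ so that the $p$th power of every pattern is idempotent.

Suppose $z_1,\dots,z_M$ have length at least two and share one idempotent pattern. Call a class of that pattern a **track** if it contains ports on both sides. For a given track, let $T_r$ be its component in $\Gamma(z_r)$. Every concatenation of the $z_r$ has the same pattern. Hence $T_r$ and $T_{r+1}$ are connected within $\Gamma(z_rz_{r+1})$, and different tracks remain disconnected in $\Gamma(z_1\cdots z_M)$. Fix a left port of the track. A **link** is a walk in $\Gamma(z_rz_{r+1})$ from the copy of that port in $T_r$ to its copy in $T_{r+1}$.

Apply this first with every $z_r=a^p$. Any two connected ports of $a^{kp}$ are then joined by a walk whose heat is affine in $k\ge1$. For ports on the same side, stay within the first or last copy of $a^p$. For ports on opposite sides, use $k-1$ copies of one link and fixed walks at the two ends. The same holds for $b^{lp}$.

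Now define

$$E(k,l)=a^{kp}b^{lp}(a^pb^p)^{p-1}.$$

All these words share one idempotent pattern. For each of its tracks, take a link in $E(1,1)E(1,1)$. Cut it into segments, each lying within one run of equal symbols and joining two ports of that run. Replace each segment by the walk just constructed. This gives a link in $E(k,l)E(k',l')$ whose heat is affine in $(k,l,k',l')$.

Put

$$u=E(2,2)E(2,1)E(2,1),\qquad u'=E(1,1)E(1,1)E(4,2).$$

Each has three factors, whose arguments sum to $(6,4)$. But $u$ contains two blocks of the form $a^{2l}b^l$, and $u'$ contains one.

Let $d$ be a fixed concatenation of the four factors used here, in which every ordered pair of them occurs consecutively. For $0\le t\le m$, set

$$w_t=d\,u^t\,u'^{\,m-t}\,d.$$

In $w_t$, the blocks $a^lb^l$ outnumber the blocks $a^{2l}b^l$ by some positive $\xi_t=O(m)$, and $\xi_t=\xi_0-2t$. With $v_t=(aab)^{\xi_t}$,

$$w_{t'}v_t\in\mathcal B\iff t'=t. \tag{S1}$$

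For distinct ports $i,j$ of $w_t$, let $p_{ij}(w_t)$ be the total probability of the directed paths in $\Gamma(w_t)$ from $i$ to $j$ with no intermediate port. It vanishes unless $i$ and $j$ are connected. Whether they are connected does not depend on $m$ or $t$.

**Lemma 2.** *For each ordered pair of distinct connected ports there is a $\sigma_{ij}\le0$, independent of $m$ and $t$, such that $p_{ij}(w_t)=O(e^{m\sigma_{ij}})$ and one of the following holds in $\Gamma(w_t)$.*

*(a) There is a walk of length $O(m)$ from $i$ to $j$ whose running heat stays above $m\sigma_{ij}-O(1)$.*

*(b) There is a closed walk from $i$ of bounded length whose heat is a fixed nonzero number.*

*Proof.* If $i$ and $j$ are on the same side, they are connected within the first or last factor. Then (a) holds with $\sigma_{ij}=0$.

Otherwise they belong to a track. Suppose that for some pair of factors $zz'$, the component of this track in $\Gamma(zz')$ has a closed walk of nonzero heat. That pair occurs in $d$, and so near both ends of $w_t$. Then (b) holds, and we take $\sigma_{ij}=0$.

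Suppose there is no such closed walk. Write $w_t=z_1\cdots z_M$ as a product of factors, and let $C_r$ be the component of the track in $\Gamma(z_rz_{r+1})$. On each $C_r$, heat is a difference of a potential.

A component of a single $\Gamma(z_r)$ that has ports on only one side can touch other such graphs only on that side. Since different tracks are disconnected, $C_r$ consists of $T_r$, $T_{r+1}$, and one-sided components at the boundary between $z_r$ and $z_{r+1}$. For the same reason, the whole component of the track is $\bigcup_rC_r$. For $r\ge2$, the set $C_r$ meets $C_1\cup\dots\cup C_{r-1}$ exactly in the connected set $T_r$. So the potentials can be matched one after another, and all walks from $i$ to $j$ have the same heat.

Follow the affine links from left to right. Since $u$ and $u'$ have the same number of factors and the same argument sums, the heat after $r$ of these words is $\beta r+O(1)$ for a constant $\beta$. This gives (a), with $\sigma_{ij}=\min(0,\beta)$ from left to right and $\sigma_{ij}=\min(0,-\beta)$ from right to left.

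Finally, by Eq. (1) the numbers $P_ee^{-q_e}$ define a substochastic backward chain. The reversals of the paths counted by $p_{ij}$ are disjoint events for that chain. So $p_{ij}\le e^{\phi}$, where $\phi=\pm\beta m+O(1)$ is the common heat of these paths. Together with $p_{ij}\le1$, this is the claimed bound. ∎

### C. Low heat makes weak bypasses harmless

Fix $\gamma>0$. For distinct connected ports, call an edge $i\to j$ of rate

$$\eta_{ij}=e^{m(\sigma_{ij}-\gamma)}$$

a **bypass**. Form a network $H(w_t,v)$ from the configuration graph on input $w_tv$ as follows. Remove the edges and the non-port vertices of $\Gamma(w_t)$. Then join each ordered pair of distinct connected ports with rate $p_{ij}(w_t)+\eta_{ij}$.

**Lemma 3.** *Let $v$ be nonempty and of length $O(m)$, and suppose $Q(w_tv)\le e^{\gamma m/2}$. Then the acceptance probability of $H(w_t,v)$ differs from that of the automaton on $w_tv$ by $o(1)$, uniformly as $m\to\infty$.*

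*Proof.* Here $N=O(m)$ and $\Lambda=O(e^{\gamma m/2})$. Consider a walk $y_0=i,y_1,\dots$ with running heat $\phi_r$. The instruction table is finite, so Eq. (2) gives

$$\Big|e^{-\phi_{r+1}/2}\sqrt{g(y_{r+1})}-e^{-\phi_r/2}\sqrt{g(y_r)}\Big|=O\big(e^{-\phi_r/2}\sqrt\Lambda\big). \tag{S2}$$

Call a bypass *light* if $g(i)e^{m\sigma_{ij}}\le m^3\Lambda$, and *heavy* otherwise. In case (b) of Lemma 2, summing Eq. (S2) around the closed walk gives $g(i)=O(\Lambda)$. So for large $m$, every heavy bypass falls under case (a).

Summing Eq. (S2) along the walk of a heavy bypass gives

$$e^{-\phi_r/2}\sqrt{g(y_r)}\ge\sqrt{g(i)}-O\big(m\sqrt{\Lambda e^{-m\sigma_{ij}}}\big)\ge\tfrac12\sqrt{g(i)}.$$

Hence every vertex of the walk is reachable, and every edge of it has flux $\Omega(g(i)e^{m\sigma_{ij}})$.

Add each heavy bypass with flux $g(i)\eta_{ij}$. Return that flux from $j$ to $i$ along a simple path inside its walk, raising or lowering the flux of each edge according to its direction. There are boundedly many bypasses, so each flux changes by a relative amount $O(e^{-\gamma m})$. Change the rates in the same proportion. The original $g$ then solves the balance equations of the new network, which has the same reachable vertices.

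Now restore the original rates, keeping the heavy bypasses. By Lemma 1 this changes $g$ by a factor $1+O(me^{-\gamma m})$.

Next watch the chain only while it is outside the non-port vertices of $\Gamma(w_t)$. This replaces $\Gamma(w_t)$ by the rates $p_{ij}(w_t)$. It preserves the remaining occupation times and the acceptance probability.

Finally add the light bypasses. The probability that any of them is ever used is at most

$$(1+o(1))\sum_{\text{light}}g(i)\eta_{ij}=O(m^3\Lambda e^{-\gamma m})=o(1).\qquad\blacksquare$$

### D. Two prefixes that cannot be told apart

**Lemma 4.** *There is a positive integer $\rho$ with the following property. Restrict $t$ and $m-t$ to positive multiples of $\rho$. Then for each pair of ports, either $p_{ij}(w_t)$ always vanishes, or*

$$\ln p_{ij}(w_t)=m\,\ell_{ij}(t/m)+O(\ln m)$$

*for a fixed continuous function $\ell_{ij}$ with finitely many affine pieces.*

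*Proof.* The quantity $p_{ij}$ is an absorption probability. To see this, start from an extra copy of $i$, and declare as sinks all ports and all vertices that cannot reach a port. By the matrix-tree theorem, $p_{ij}=Z'/Z$. Here $Z>0$ is the total weight of the acyclic choices of one outgoing edge at each non-sink, and $Z'$ is the weight of those choices that lead from the start to $j$.

Record such a choice by writing a label from a finite alphabet on each cell. Its weight is a product over cells. The conditions on the labelled word involve only reachability and acyclicity, so they are expressible in monadic second-order logic. They therefore define a regular language [22]. Summing over labels along a deterministic automaton for that language writes each of $Z(w_t)$ and $Z'(w_t)$ in the form

$$\alpha^{\mathsf T}A^tB^{m-t}\omega$$

with fixed nonnegative matrices and vectors.

Choose $\rho$ so that the zero patterns of the $\rho$th powers of all these matrices are idempotent. By Perron–Frobenius theory, each entry of $A^{\rho k}$ is either zero for all $k\ge1$, or lies between $c_1\lambda^k$ and $c_2k^{c_3}\lambda^k$. Here $\lambda>0$ is the largest Perron root among the irreducible blocks of $A^\rho$ that lie on a path between the two indices. The same holds for $B$.

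So $\ln Z$ is a maximum of finitely many linear forms in $(t,m-t)$, up to $O(\ln m)$. So is $\ln Z'$, unless $Z'$ always vanishes. ∎

Lemma 2 implies $\ell_{ij}\le\sigma_{ij}$ on $(0,1)$. Choose an open interval on which all the $\ell_{ij}$ are affine. There, each $\ell_{ij}-\sigma_{ij}$ is either identically zero or strictly negative. So there are a closed subinterval $I$ of positive length and a $\gamma>0$ such that each difference is identically zero on $I$ or at most $-2\gamma$ on $I$. Use this $\gamma$ for the bypasses.

Let $m$ be a large multiple of $\rho$. There are $\Omega(m)$ multiples $t$ of $\rho$ with $t/m\in I$. For each pair $(i,j)$, the quantity

$$\ln\big[p_{ij}(w_t)+\eta_{ij}\big]-m\sigma_{ij}$$

is either $O(\ln m)$ for all these $t$, or $-\gamma m+o(1)$ for all of them. The resulting vectors have bounded dimension, so they lie in $(\ln m)^{O(1)}$ cubes of side $1/\ln m$. Two values $t\ne t'$ therefore share a cube.

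The last step is the cut-and-paste argument of [13]. The networks $H(w_t,v_t)$ and $H(w_{t'},v_t)$ differ only in the rates out of boundedly many vertices, and there only by factors $1+o(1)$. By Lemma 1 their acceptance probabilities differ by $o(1)$.

If both $w_tv_t$ and $w_{t'}v_t$ had heat at most $e^{\gamma m/2}$, Lemma 3 would give the same conclusion for the automaton. But by Eq. (S1) its two acceptance probabilities differ by at least $1-2\epsilon$. So for every large multiple $m$ of $\rho$, some input of length $O(m)$ has heat above $e^{\gamma m/2}$. This proves Eq. (3). ∎

## III. Derivation of Eq. (4) of the main text

Take $N=2^{O(s)}$ sufficiently large, and at least $2^s$, every $1/P_e$ and every $|q_e|$. Delete self-loops. Here "logspace" means deterministic space $O(\log N)$, which implies time $N^{O(1)}$. Numbers of size $\exp(\pm N^{O(1)})$ are stored with mantissas and exponents of $O(\log N)$ bits.

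I use two results of Reingold [15].

1. Undirected connectivity is decidable in logspace. This also gives maximum-weight spanning forests, and their cuts and paths. Indeed, after ties are broken, an edge is in the forest exactly when heavier edges do not connect its ends.
2. A *universal exploration sequence* of length $M=N^{O(1)}$ can be generated in logspace. It is a list of offsets with the following property. Take any connected $N$-regular undirected graph on at most $N$ vertices, with loops allowed and the exits of each vertex numbered arbitrarily. The walk that always takes the exit numbered "entry number plus next offset", modulo $N$, visits every vertex.

### A. Verifying a guess for the occupations

Let $\mu$ be positive on a connected set $D$ of non-halting configurations, and zero elsewhere. For $e=(x\to y)$ put $W_e=\mu(x)P_e$. Let $T$ be a spanning tree of $D$, ignoring directions. For $e\in T$, let $J_e$ be the net $W$-flow between the two parts of $T-e$, in the direction of $e$.

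**Lemma 5.** *Suppose that the total $W$-flow leaving $D$ is at most $1$, and that*

$$|J_e|\le N^{-6}W_e+1\qquad\text{for all }e\in T. \tag{S3}$$

*Then every edge $e=(x\to y)$ inside $D$ with $W_e\ge N^6$ satisfies*

$$\frac{g(y)}{\mu(y)}=e^{\pm O(N^{-5})}\,\frac{g(x)}{\mu(x)}.$$

*Proof.* Each of the cuts contains exactly one tree edge. So we can change the rates on $T$ by relative amounts at most $N^{-6}$ so that every cut carries net flow at most $1$ in absolute value. Mark the modified quantities with tildes. By Lemma 1, $\tilde g=e^{\pm O(N^{-5})}g$.

Let $\Delta(z)$ be outgoing minus incoming $\tilde W$-flow at $z$. The part of $\Delta(z)$ due to edges inside $D$ is a signed sum of the flows across the cuts of the tree edges at $z$. Including the flow that leaves $D$ gives $\sum_z|\Delta(z)|\le2N$.

Let $h(z)$ be the probability that the modified chain, started at $z$, reaches $y$ without first visiting $x$. Thus $h(x)=0$ and $h(y)=1$. The function $h$ vanishes at sinks and is harmonic at all other vertices. Put

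$$\kappa=\sum_z\tilde P_{x\to z}\,h(z),\qquad\lambda=\sum_z\tilde P_{y\to z}\,[1-h(z)].$$

Sum $h(z)-h(z')$ over edges $z\to z'$, weighted first by the flux of $\tilde g$ and then by $\tilde W$. This gives

$$\tilde g(y)\lambda-\tilde g(x)\kappa=h(x_0)\ge0,\qquad|\mu(y)\lambda-\mu(x)\kappa|=\Big|\sum_z\Delta(z)h(z)\Big|\le2N.$$

Summing $h(z)[h(z)-h(z')]$ with weights $\tilde W$ gives

$$\mu(y)\lambda=\frac12\sum_{z\to z'}\tilde W_{z\to z'}[h(z)-h(z')]^2+\frac12\sum_z\Delta(z)h(z)^2\ge\frac{\tilde W_e}{2}-N\ge\frac{N^6}{3}.$$

Therefore

$$\frac{\tilde g(y)}{\mu(y)}\ge\frac{\tilde g(x)}{\mu(x)}\cdot\frac{\mu(x)\kappa}{\mu(y)\lambda}\ge(1-6N^{-5})\frac{\tilde g(x)}{\mu(x)}.$$

The argument did not use the direction of $e$. Exchanging $x$ and $y$ gives the opposite inequality. ∎

### B. Finding the guess from the heats

Lemma 5 makes no use of thermodynamics. Equation (2) is what lets us find a suitable $\mu$.

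**Lemma 6.** *A logspace algorithm marks a set of edges between non-halting configurations so that:*

*(i) every marked edge $e=(x\to y)$ satisfies $g(y)=g(x)\,e^{q_e\pm N^{-4}}$;*

*(ii) every unmarked edge has flux at most $\Lambda N^{O(1)}$.*

*Proof.* A **trial** is specified by a configuration $x$ and a number $\theta\in[0,N^2]$ that is a multiple of $1/(2N)$. It follows the exploration sequence from $x$, with a counter initially equal to $\theta$.

Exits are numbered by configurations. To take exit $z'$ from $z$, find an edge joining them, in either direction, and add the signed heat of that step to the counter. If the result is nonnegative, move to $z'$ with entry number $z$. If the result is negative, or there is no such edge, leave the counter unchanged and treat the exit as a loop.

Let $D$ be the visited set. Let $\mu(z)$ be $N^{-4}$ times the exponential of the counter at the first visit to $z$. Let $T$ be a maximum-weight spanning tree of $D$ for the computed values of $W$. All of these can be recomputed in logspace when needed.

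Mark $e=(x\to y)$ if, in some trial, $D$ contains $x$ and $y$ but no halting configuration, the hypotheses of Lemma 5 hold, and

$$W_e\ge N^6,\qquad\big|\ln[\mu(y)/\mu(x)]-q_e\big|\le N^{-6}.$$

Each inequality is tested so that it is accepted only if it holds, and is always accepted if it holds with a factor of two to spare. For Eq. (S3), $O(\log N)$ digits suffice because every edge crossing the cut of a tree edge $e$ has weight at most $2W_e$. Property (i) now follows from Lemma 5.

For (ii), put $\tau_0=\Lambda M^2N^{23}$, and suppose $e=(x\to y)$ has flux at least $N^{11}\tau_0$. There are $2N$ values of $\tau$ with $0\le\ln(\tau/\tau_0)<1$ for which $\ln[g(x)/\tau]$ is a multiple of $1/(2N)$. For at least one of them, no configuration has $|\ln[g(z)/\tau]|<1/(4N)$. Consider the trial from $x$ with $\theta=\ln[g(x)/\tau]$, which lies in $[0,N^2]$.

Suppose $g(z)\ge\tau$ and $z'$ is a neighbor of $z$. Predict $g(z')$ by multiplying $g(z)$ by the exponential of the signed heat from $z$ to $z'$. By Eq. (2), $|\sqrt{F}-\sqrt{F^*}|\le\sqrt\Lambda$ on the edge used. There are two cases.

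- The edge leaves $z$. Then $F\ge\tau/N$, so the prediction has relative error $O(\sqrt{N\Lambda/\tau})=O(N^{-11}/M)$.
- The edge enters $z$. Then $F$ and $F^*$ are the true and predicted values, each multiplied by the edge's probability. Either both values are below $\tau/2$, or the same error bound holds.

By induction over the $M$ steps, the counter at $z$ is within $N^{-10}$ of $\ln[g(z)/\tau]$. By the choice of $\tau$, the trial then moves to a neighbor $z'$ exactly when $g(z')\ge\tau$. So it explores a fixed undirected graph, and $D$ is the component of $x$ in $\{g\ge\tau\}$. This set contains $y$ and no halting configuration. On it,

$$\mu=e^{\pm N^{-10}}\,\frac{g}{N^4\tau}.$$

The flux of an edge is at most the value of $g$ at either end. So the edges with exactly one end in $D$ carry total flux at most $N^2\tau$. By the balance equations, the true net flux between the two parts of any tree cut is at most $N^2\tau+1$ in absolute value.

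Hence the $W$-flow leaving $D$ is $O(N^{-2})$, and every tree edge $e'$ has $|J_{e'}|=O(N^{-8}W_{e'}+N^{-2})$. Also $W_e\ge N^7/3$ and $|\ln[\mu(y)/\mu(x)]-q_e|=O(N^{-10})$. All the tests pass, so $e$ is marked. ∎

### C. The simulation

Call the components of the marked edges **clusters**. Halting configurations are singleton clusters. By Lemma 6(i), each cluster is either wholly reachable or wholly unreachable.

In each cluster choose a root $o$ and a spanning tree of marked edges. Let $\nu(z)$ be the exponential of the heat of the tree path from $o$ to $z$. This is computable in logspace, and

$$g(z)=g(o)\,\nu(z)\,e^{\pm N^{-3}}.$$

Form a network whose vertices are the clusters, with one edge for each original edge $e=(x\to y)$ between different clusters. Suppose first that this edge is given rate $g(x)P_e/g(o)$, where $o$ is the root of the cluster of $x$. Summing the balance equations over each reachable cluster shows that this network has occupations $g(o)$. It therefore has exactly the original fluxes and output probabilities.

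The simulator uses the rounded rates $\nu(x)P_e$ instead. These are within $e^{\pm2N^{-3}}$ of the exact rates. By Lemma 1, all its fluxes and output probabilities are within $e^{\pm4N^{-2}}$ of the original ones, and so within $1\pm2^{-s}$.

The simulator follows only the jumps of this network. Their expected number is the total flux between clusters. Those edges are unmarked, so by Lemma 6(ii) this is at most $\Lambda N^{O(1)}$.

Each jump is drawn by rejection sampling. Propose a uniformly random pair of configurations. If it is an edge leaving the current cluster, accept it with probability equal to its rate divided by the least power of two that bounds all such rates. This probability is an $O(\log N)$-bit binary fraction times $2^{-k}$, with $k\le N^{O(1)}$. It can be realized exactly with fair coins and a counter. Each proposal succeeds with probability $\Omega(N^{-2})$.

So the simulator uses space $O(\log N)=O(s)$ and expected time $(Q+N^2)N^{O(1)}$. This proves Eq. (4). ∎

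## IV. Derivation of Eq. (5) of the main text

Take a language in $\mathsf{HEAT}(s,2^r)$. By Theorem 2 and Markov's inequality, the simulator still has bounded error if it is stopped after $2^{O(s+r)}$ steps. The step counter takes $O(s+r)$ bits.

Padding inputs to length $2^{O(s+r)}$ puts the language in $\mathsf{BPL}$, the class of languages decided with bounded error in logarithmic space and polynomial time. By [19] the padded language is in $\mathsf L$. So the original language is in $\mathsf{DSPACE}(s+r)$.

By [4], every language in $\mathsf{DSPACE}(s+r)$ is decided by a reversible deterministic Turing machine in space $O(s+r)$. Its configurations have in-degree at most one, so $q\equiv0$ satisfies Eq. (1). Thus $\mathsf{DSPACE}(s+r)\subseteq\mathsf{HEAT}(s+r,0)$. The reverse inclusion is the first part of the argument, applied with memory $s+r$. ∎
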